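# A Short Analysis of Low-Rank Policy Iteration via Mostly Correct Leverage Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of learning a near-optimal policy in a discounted MDP whose value matrices have low rank. Stojanovic, Jedra and Proutiere showed that their algorithm LoRa-PI solves it with a number of samples linear in the number of states plus the number of actions, under spikiness and conditioning assumptions. Their proof rests on a leave-one-out analysis certifying that no leverage score is badly underestimated. We show that this certificate is unnecessary. An operator-norm bound already implies that the underestimated rows have small total leverage, so the analysis can discard them. The resulting proof is short, and its only non-elementary ingredient is the matrix Bernstein inequality. It recovers the full theorem, improves the leading dependence on the condition number from $\kappa^4$ to $\kappa^2$, and removes the restriction on the target accuracy of the policy.

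## 1 Introduction

Low-rank structure can make reinforcement learning much cheaper. With $S$ states and $A$ actions, an unstructured value matrix has $SA$ free parameters, whereas a matrix of rank $d$ has about $d(S+A)$. To turn this count into a sample complexity bound, one must estimate every entry of such a matrix accurately while observing only a few of them.

Stojanovic, Jedra and Proutiere [1] do so with Leveraged Matrix Estimation (LME). This procedure estimates leverage scores, uses them to draw anchor rows and columns, and completes the matrix by a CUR formula. Their algorithm LoRa-PI runs LME inside policy iteration. Their main theorem [1, Theorem 3] assumes that all value matrices have rank at most $d$, spikiness at most $\alpha$ and condition number at most $\kappa$. It states that LoRa-PI returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ from

$$T=\widetilde\Omega_\delta\left(\frac{r_{\max}^2\,\kappa^4\alpha^2d^2\,(S+A+\alpha^2d)}{(1-\gamma)^8\varepsilon^2}\right)$$

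samples, provided that $\varepsilon=\widetilde O(\|Q^{\pi^{(1)}}\|_\infty)$ for the initial policy $\pi^{(1)}$. The underlying entry-wise guarantee for LME [1, Theorem 2] has the same form, with $(1-\gamma)^3$ in the denominator.

**Contributions.** We give a short, self-contained proof of both results.

*1. Mostly correct leverage scores suffice.* The hardest step in [1] bounds every true leverage score by a constant times its estimate. But the anchors only need to give a *lower* bound on a sum of positive semidefinite matrices, and terms can be dropped from such a sum. We drop the underestimated rows. The triangle inequality shows that their total leverage is small, so no row-wise perturbation theory is needed.

*2. The other steps also shorten.* One concentration lemma handles the noise in both phases, and one four-term identity handles the CUR formula. Table 1 compares the two proofs.

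| Step | Proof in [1] | This paper |
|---|---|---|
| Noise | Poisson approximation, operator-norm and row-wise bounds from [2], Hoeffding's inequality | Matrix Bernstein on a block |
| Leverage scores | Dilation, Davis–Kahan theorem, leave-one-out analysis | Weyl's and triangle inequalities |
| Size of the weights | Matrix Bernstein | Deterministic bound |
| CUR formula | Product and perturbation formulas for pseudo-inverses | One identity |
| Size of $\Vert Q^\pi\Vert_\infty$ | Tracked across epochs | Bellman's equation |

*Table 1: Ingredients of the two proofs.*

*3. A stronger conclusion.* We replace $\kappa^4\alpha^2d^2(S+A+\alpha^2d)$ by $\kappa^2\alpha^2d^2(S+A+\kappa^2\alpha^2d)$, which is never larger. Our guarantee for LoRa-PI holds for every $\varepsilon>0$.

One convention matters. We take the pseudo-inverse in the CUR formula at the estimated rank. The analysis in [1, Appendix C.2] does this implicitly, when it equates the norm of the pseudo-inverse with the reciprocal of the $d$-th singular value. The convention cannot be dropped: Appendix D.2 shows that both theorems are false for the untruncated pseudo-inverse.

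**Notation.** Let $n=S+A$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. For a matrix $M$, $M_s$ is its row $s$, $M_{\mathcal I}$ collects its rows in $\mathcal I$, and $M(\mathcal I,\mathcal J)$ is a submatrix. Its $j$-th singular value is $\sigma_j(M)$, its rank-$d$ truncated SVD is $[M]_d$, and its Moore–Penrose inverse is $M^\dagger$. The symbol $\lesssim$ hides a numerical constant independent of the constant $C_0$ introduced below.

## 2 Related Work

**Low-rank value matrices.** Shah, Song, Xu and Yang [3] used CUR completion for reinforcement learning with known anchors. Sam, Chen and Yu [4] drew the anchors uniformly, under an incoherence assumption. The anchors in [1] are learned, in the spirit of the two-phase sampling of [5], and the guarantees are expressed through the spikiness of [6]. The algorithms below are those of [1]. So is the overall plan of conditioning a weighted core, perturbing the CUR formula and applying approximate policy iteration [7]. We know of no other proof of their theorems.

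**Sampling with approximate leverage scores.** Standard guarantees ask that each sampling probability be at least a fixed fraction of the corresponding score; see [8] and [9, Corollary 6.2]. Perturbations of individual scores are bounded through principal angles in [10]. We need only an aggregate bound on the underestimated scores. Truncating a positive semidefinite sum to control its smallest eigenvalue is a known device [11, 12], and the value of one-sided bounds in sketching is stressed in [13]. Our observation is that this device removes the leave-one-out analysis from [1].

**Stability of CUR formulas.** Hamm and Huang [14] proved perturbation bounds for CUR with a rank-truncated core. Our Lemma 3 is an elementary single-entry bound of this kind, and is also close to [3, Proposition 13]. Huang [15] gives a local expansion of this CUR map, and shows that inverting an untruncated noisy core can lead to infinite mean-square error. Appendix D.2 exhibits a related instability for LME.

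## 3 Preliminaries

### 3.1 Low-rank Markov Decision Processes

The MDP has state set $\mathcal S$, action set $\mathcal A$, transition kernel $P$ and discount factor $\gamma\in(0,1)$. Rewards are random, have mean $r(s,a)$, and are at most $r_{\max}$ in absolute value. Put $V_{\max}=r_{\max}/(1-\gamma)$. The value function and the value matrix of a deterministic policy $\pi$ satisfy

$$Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s'),\qquad V^\pi(s)=Q^\pi(s,\pi(s)).$$

The policy is $\varepsilon$-optimal if $\|V^\star-V^\pi\|_\infty\le\varepsilon$, where $V^\star$ is the optimal value function. One sample is a reward and a next state, drawn at a pair $(s,a)$ chosen by the learner. We exclude the trivial case $r\equiv0$, so no value matrix is zero.

### 3.2 Spikiness, conditioning and leverage scores

Let $Q=U\Sigma W^\top$ be the compact SVD of an $S\times A$ matrix of rank $d$. Its condition number is $\kappa=\sigma_1(Q)/\sigma_d(Q)$, and its spikiness is $\alpha=\sqrt{SA}\|Q\|_\infty/\|Q\|_F\ge1$. Its leverage scores are $\ell_s=\|U_s\|^2/d$ and $\rho_a=\|W_a\|^2/d$. Spikiness and conditioning enter our proof only through

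$$B=B(Q):=\frac{\sqrt{SA}\,\|Q\|_\infty}{\sigma_d(Q)}=\frac{\alpha\|Q\|_F}{\sigma_d(Q)},\qquad\text{which satisfies}\qquad 1\le B^2\le\kappa^2\alpha^2d.\tag{1}$$

### 3.3 Standard tools

We use Weyl's inequality $|\sigma_j(M)-\sigma_j(M')|\le\|M-M'\|$ and the following form of [16, Theorem 1.6].

**Matrix Bernstein inequality.** *Let $X_1,\dots,X_N$ be independent $p\times q$ random matrices with $\|X_i\|\le c$. Suppose that $\sum_i\mathbb EX_iX_i^\top$ and $\sum_i\mathbb EX_i^\top X_i$ have norm at most $v$. For $t>0$, with probability at least $1-(p+q)e^{-t}$,*

$$\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|\le\sqrt{2vt}+\tfrac43ct.\tag{2}$$

The cited theorem concerns centered summands. Centering at most doubles $c$ and does not increase $v$. The theorem thus bounds the tail at level $u$ by $(p+q)\exp\big(-\frac{u^2/2}{v+2cu/3}\big)$, which gives (2).

## 4 Leveraged Matrix Estimation

This section recalls LME and states what we need from each phase. The inputs are a deterministic policy $\pi$, an integer budget $T\ge2$ and a confidence level $\delta\in(0,1)$. We write $Q=Q^\pi$, and $d,B,U,\Sigma,W$ refer to this matrix. If the estimated rank or a number of rollouts below is zero, LME returns the zero matrix.

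### 4.1 Preliminaries

Define a horizon, a logarithmic factor and a noise level by

$$\tau=\left\lceil\frac1{1-\gamma}\log\frac T{1-\gamma}\right\rceil,\qquad\Lambda=\log\frac{nT}{(1-\gamma)\delta},\qquad\nu=\frac{r_{\max}\Lambda}{\sqrt{(1-\gamma)^3T}}.\tag{3}$$

A *rollout* starts at a pair $(s,a)$, then follows $\pi$, and returns $G=\sum_{t=0}^\tau\gamma^tr_t$. It costs $\tau+1$ samples.

Consider a $p\times q$ block of $Q$ and $N$ independent rollouts. Their starting pairs $(s_i,a_i)$ are either i.i.d. uniform on the block, or fixed so that each entry is used equally often. The *empirical block* is

$$\frac{pq}N\sum_{i=1}^NG_i\,e_{s_i}e_{a_i}^\top.\tag{4}$$

**Lemma 1 (Noise on a block).** *Suppose that $\min(p,q)\Lambda\le N\le T$. With probability at least $1-\delta/T$, the empirical block is within $4V_{\max}\sqrt{pq(p+q)\Lambda/N}$ of the true block in operator norm.*

The proof is in Appendix D.1. We analyze LME under the condition

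$$0<\varepsilon\le\|Q\|_\infty,\qquad T\ge C_0\Lambda^7\,\frac{r_{\max}^2\,dB^2(n+B^2)}{(1-\gamma)^3\varepsilon^2},\tag{5}$$

where $C_0$ is a sufficiently large numerical constant. The bound on $T$ is equivalent to

$$\nu\Lambda^{5/2}B\sqrt{d(n+B^2)}\le\varepsilon/\sqrt{C_0}.\tag{6}$$

Since $\varepsilon\le V_{\max}$ and $\Lambda\ge1$, condition (5) also gives $T\ge C_0\Lambda^7dn/(1-\gamma)\ge C_0$. Hence $\Lambda\ge\log C_0$ and $\tau+1\le2\Lambda/(1-\gamma)$. With $K=\lceil64d\log(64d/\delta)\rceil$, it follows that

$$K\le65d\Lambda,\qquad\frac T{\tau+1}\ge8\Lambda Kn,\qquad V_{\max}\sqrt{\frac{\Lambda(\tau+1)}T}\le\sqrt2\,\nu.\tag{7}$$

### 4.2 Phase 1: Mostly correct leverage scores

LME forms the empirical block $\widetilde Q_0$ of the whole matrix from $N_0=\lfloor T/(2(\tau+1))\rfloor$ uniformly started rollouts. The estimated rank $\hat d$ counts the singular values of $\widetilde Q_0$ that are at least

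$$\beta=\nu\Lambda\sqrt{SAn}+r_{\max}\sqrt{SA}/T.\tag{8}$$

This is the threshold of [1] in our notation. Let $\widehat U$ and $\widehat W$ contain the corresponding left and right singular vectors. The estimated scores are the probability vectors

$$\hat\ell_s\propto\max\{\|\widehat U_s\|^2,\hat d/S\},\qquad\hat\rho_a\propto\max\{\|\widehat W_a\|^2,\hat d/A\}.$$

The normalizing sums are at most $2\hat d$. Therefore

$$\hat\ell_s\ge\max\left\{\frac{\|\widehat U_s\|^2}{2\hat d},\frac1{2S}\right\},\tag{9}$$

and similarly for $\hat\rho$. The next result, proved in Appendix A.1, takes the place of the leave-one-out analysis.

**Proposition 1 (Underestimated rows have little leverage).** *Assume (5). With probability at least $1-\delta/T$, we have $\hat d=d$,*

$$\sum_{s:\ \ell_s>8\hat\ell_s}\|U_s\|^2\le\frac14\qquad\text{and}\qquad\sum_{a:\ \rho_a>8\hat\rho_a}\|W_a\|^2\le\frac14.\tag{10}$$

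### 4.3 Phase 2: Leveraged CUR completion

*Phase 2a. Anchors.* LME computes $K$ using $\hat d$ in place of $d$. It draws a set $\mathcal I$ of $p=\min(K,S)$ rows from $\hat\ell$ without replacement, and likewise a set $\mathcal J$ of $q=\min(K,A)$ columns from $\hat\rho$. The diagonal weight matrices $L$ and $R$ have entries

$$L_{ss}=\max\{1,(K\hat\ell_s)^{-1/2}\}\quad(s\in\mathcal I),\qquad R_{aa}=\max\{1,(K\hat\rho_a)^{-1/2}\}\quad(a\in\mathcal J).\tag{11}$$

**Lemma 2 (The anchors are well conditioned).** *Assume (5), and condition on an outcome of Phase 1 for which $\hat d=d$ and (10) holds. With probability at least $1-\delta/32-\delta/T$, we have $\sigma_d(LU_{\mathcal I})^2\ge1/(24\Lambda)$. The same statement holds for $RW_{\mathcal J}$.*

The proof is in Appendix A.2.

*Phase 2b. Completion.* The *skeleton* is $(\mathcal I\times\mathcal A)\cup(\mathcal S\times\mathcal J)$, and has at most $Kn$ entries. It splits into the *core* $\Omega_\square=\mathcal I\times\mathcal J$ and the remainder $\Omega_+$. Each entry of these two sets receives, respectively,

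$$N_1=\left\lfloor\frac T{4(\tau+1)|\Omega_\square|}\right\rfloor\qquad\text{and}\qquad N_2=\left\lfloor\frac T{4(\tau+1)|\Omega_+|}\right\rfloor$$

fresh rollouts. Let $\widetilde Q(s,a)$ be their average return. The output $\widehat Q$ equals $\widetilde Q$ on the skeleton. Elsewhere it is

$$\widehat Q(s,a)=\widetilde Q(s,\mathcal J)R\,\big[L\widetilde Q(\mathcal I,\mathcal J)R\big]_{\hat d}^\dagger\,L\widetilde Q(\mathcal I,a).\tag{12}$$

The following deterministic lemma, proved in Appendix B.2, controls this formula.

**Lemma 3 (Stability of CUR).** *Let $m,b>0$ and $0\le\eta\le m/2$. Let $M$ have rank $d$, with $\sigma_d(M)\ge m/b$. Let $x\in\operatorname{range}(M^\top)$ and $y\in\operatorname{range}(M)$ have norm at most $m$. If*

$$\|\tilde x-x\|\le\eta,\qquad\|\tilde y-y\|\le\eta,\qquad\|\widetilde M-M\|\le\eta/b,$$

*then $\big|\tilde x^\top[\widetilde M]_d^\dagger\,\tilde y-x^\top M^\dagger y\big|\le17b\eta$.*

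Appendix B.1 combines these statements into the guarantee for LME.

**Theorem 1.** *Under (5), LME satisfies $\mathbb P(\|\widehat Q-Q^\pi\|_\infty\le\varepsilon)\ge1-\delta$.*

This implies [1, Theorem 2], because (1) gives

$$dB^2(n+B^2)\le\kappa^2\alpha^2d^2(n+\kappa^2\alpha^2d)\le\kappa^4\alpha^2d^2(n+\alpha^2d).\tag{13}$$

The range $\varepsilon\lesssim\|Q^\pi\|_\infty$ allowed there is covered by dividing $\varepsilon$ by a constant. As in the explicit conditions of [1], $T$ appears inside $\Lambda$. This affects only logarithmic factors: for $X\ge1$ and fixed $k$, the inequality $T\ge X\Lambda^k$ holds once $T$ exceeds a constant times $X\log^k\frac{nX}{(1-\gamma)\delta}$.

## 5 Low-Rank Policy Iteration

**Algorithm 1 (LoRa-PI [1]).** The inputs are an integer budget $T\ge2$, an accuracy $\varepsilon$, a confidence level $\delta$ and a deterministic policy $\pi^{(1)}$.

1. Set $H=\max\big\{0,\big\lceil\frac1{1-\gamma}\log\frac{4r_{\max}}{(1-\gamma)\varepsilon}\big\rceil\big\}$.
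2. For $t=1,\dots,H$, run LME on $\pi^{(t)}$ with budget $\lfloor T/H\rfloor$ and confidence level $\delta/H$. Let $\pi^{(t+1)}$ be greedy for its output.
3. Return $\hat\pi=\pi^{(H+1)}$.

**Theorem 2.** *Suppose that every deterministic policy $\pi$ has $\operatorname{rank}(Q^\pi)\le d$ and $B(Q^\pi)\le B$. Let $\varepsilon>0$ and $\delta\in(0,1)$, and define $\Lambda$ by (3). If*

$$T\ge64C_0\Lambda^8\,\frac{r_{\max}^2\,dB^2(n+B^2)}{(1-\gamma)^8\varepsilon^2},\tag{14}$$

*then LoRa-PI satisfies $\mathbb P(\|V^\star-V^{\hat\pi}\|_\infty\le\varepsilon)\ge1-\delta$. In particular, if all value matrices have spikiness at most $\alpha$ and condition number at most $\kappa$, it suffices that*

$$T=\widetilde\Omega_\delta\left(\frac{r_{\max}^2\,\kappa^2\alpha^2d^2\,(S+A+\kappa^2\alpha^2d)}{(1-\gamma)^8\varepsilon^2}\right).$$

The proof is in Appendix C. By (13), this contains [1, Theorem 3]. As there, the algorithm is not given $d$, $\alpha$, $\kappa$ or any anchors.

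## 6 Conclusion

The entry-wise accuracy of LME comes from sampling the skeleton directly. The first phase only has to supply a reasonable distribution for the anchors, and operator-norm accuracy is enough for that. This makes the analysis of LoRa-PI both shorter and sharper.

We bypass, and do not reprove, the pointwise score estimate and the row-wise subspace bound that serve as intermediate results in [1]. We also do not treat the extension to approximately low-rank MDPs discussed in its appendix.

## Appendix A. Leverage Scores Analysis

### A.1 Proof of Proposition 1

By (7), Lemma 1 applies to $\widetilde Q_0$. With probability at least $1-\delta/T$, it gives $\|\widetilde Q_0-Q\|\lesssim\nu\sqrt{SAn}\le\beta/\Lambda$. Next, $r_{\max}/T\le\nu$, so (1) and (6) give

$$\beta\le2\nu\Lambda\sqrt{SAn}=\frac{2\nu\Lambda B\sqrt n}{\|Q\|_\infty}\,\sigma_d(Q)\le\frac{2\sigma_d(Q)}{\sqrt{C_0d}}.$$

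Since $\Lambda\ge\log C_0$, for $C_0$ large enough we have

$$\|\widetilde Q_0-Q\|<\beta\le\frac{\sigma_d(Q)}{8\sqrt d}.$$

Weyl's inequality yields $\sigma_{d+1}(\widetilde Q_0)<\beta\le\sigma_d(\widetilde Q_0)$, and so $\hat d=d$.

Let $\Pi=I-\widehat U\widehat U^\top$ and $Z=\Pi U$. Then

$$\|\Pi Q\|\le\sigma_{d+1}(\widetilde Q_0)+\|\widetilde Q_0-Q\|\le2\beta.$$

As $Z=\Pi QW\Sigma^{-1}$, we obtain $\|Z\|_F\le2\beta\sqrt d/\sigma_d(Q)\le1/4$.

Suppose that $\ell_s>8\hat\ell_s$. By (9), $\|U_s\|>2\|\widehat U_s\|$. Since $Z_s=U_s-\widehat U_s(\widehat U^\top U)$ and $\|\widehat U^\top U\|\le1$,

$$\|Z_s\|\ge\|U_s\|-\|\widehat U_s\|\ge\tfrac12\|U_s\|.$$

Summing squares over these rows gives

$$\sum_{s:\ \ell_s>8\hat\ell_s}\|U_s\|^2\le4\|Z\|_F^2\le\tfrac14.$$

Transposing proves the bound for the columns, on the same event. ∎

### A.2 Proof of Lemma 2

Generate $\mathcal I$ as the first $p$ distinct values of an i.i.d. sequence $s_1,s_2,\dots$ with law $\hat\ell$. This is sampling without replacement, and $s_1,\dots,s_K$ all belong to $\mathcal I$.

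*Discarding the underestimated rows.* Let $\mathcal G=\{s:\ell_s\le8\hat\ell_s\}$ and $t=\log(64d/\delta)$. For $i\le K$, define the positive semidefinite $d\times d$ matrix

$$X_i=\mathbf 1\{s_i\in\mathcal G\}\,\frac{U_{s_i}^\top U_{s_i}}{K\hat\ell_{s_i}}.$$

Then $\|X_i\|\le8d/K\le1/(8t)$. By (10),

$$\tfrac34I\preceq\sum_i\mathbb EX_i=I-\sum_{s\notin\mathcal G}U_s^\top U_s\preceq I.$$

Since $X_i^2\preceq X_i/(8t)$, inequality (2) applies with $c=v=1/(8t)$. Its right-hand side is $\frac12+\frac16=\frac23$. Thus $\sum_iX_i\succeq I/12$ with probability at least $1-2de^{-t}=1-\delta/32$.

*Removing repetitions.* Let $k_s$ be the number of occurrences of $s$ among $s_1,\dots,s_K$. It is binomial, so $\mathbb Ee^{k_s}\le e^{2K\hat\ell_s}$. By Markov's inequality and a union bound, $k_s\le2K\hat\ell_s+\Lambda$ for all $s$, except with probability $Se^{-\Lambda}\le\delta/T$. By (11), this implies

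$$\frac{k_s}{K\hat\ell_s}\le(2+\Lambda)L_{ss}^2\le2\Lambda L_{ss}^2\qquad(s\in\mathcal I).$$

On the two events,

$$\tfrac1{12}I\preceq\sum_iX_i\preceq\sum_{s\in\mathcal I}\frac{k_s}{K\hat\ell_s}U_s^\top U_s\preceq2\Lambda\,(LU_{\mathcal I})^\top LU_{\mathcal I}.$$

The argument for the columns is identical. ∎

*Remark.* The appendix of [1] models anchor selection by including each row independently with probability $\min(1,K\hat\ell_s)$. Our argument covers this variant too. Rows with $K\hat\ell_s\ge1$ are always included, with weight one. Applying (2) to $\mathbf 1\{s\in\mathcal I\}U_s^\top U_s/(K\hat\ell_s)$ over the other rows of $\mathcal G$, with the same $c$ and $v$, gives $\sigma_d(LU_{\mathcal I})^2\ge1/12$. Also $\mathbb P(|\mathcal I|>2K)\le e^{(e-3)K}\le\delta/64$, so only constants change in Appendix B.

## Appendix B. Leveraged Matrix Estimation Analysis

### B.1 Proof of Theorem 1

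*The good event.* Condition on Phase 1 and on the anchors, and suppose that the conclusions of Proposition 1 and Lemma 2 hold. By (7), each skeleton entry receives at least $T/(8(\tau+1)Kn)\ge\Lambda$ rollouts. The core receives at least $T/(8(\tau+1))$ rollouts in total. Apply Lemma 1 to each skeleton entry as a $1\times1$ block, and once to the core. By (7), for a numerical constant $C$,

$$\max_{(s,a)\in\Omega_\square\cup\Omega_+}|\widetilde Q(s,a)-Q(s,a)|\le C\nu\sqrt{Kn},\qquad\|\widetilde Q(\mathcal I,\mathcal J)-Q(\mathcal I,\mathcal J)\|\le C\nu\sqrt{pqK}.\tag{15}$$

The total failure probability is at most

$$\frac\delta T+2\Big(\frac\delta{32}+\frac\delta T\Big)+(Kn+1)\frac\delta T\le\delta.$$

The rest of the proof is deterministic. Set

$$m=\|Q\|_\infty,\qquad b=48\Lambda B,\qquad\eta=C\nu\sqrt K(\sqrt n+b).$$

Since $K\le65d\Lambda$, we have $b\eta\lesssim\nu\Lambda^{5/2}B\sqrt{d(n+B^2)}$. By (6), $17b\eta\le\varepsilon$ for $C_0$ large enough. In particular, $\eta\le\varepsilon/2\le m/2$. By (15), the error on the skeleton is at most $\eta\le\varepsilon$.

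*Entries outside the skeleton.* Fix such an entry $(s,a)$. Formula (12) is unchanged if $L$ and $R$ are replaced by $\bar L=L/\sqrt{2S}$ and $\bar R=R/\sqrt{2A}$. By (9) and (11), $\|L\|^2\le\max(1,2S/K)\le2S/p$. Hence $\|\bar L\|\le p^{-1/2}$, and likewise $\|\bar R\|\le q^{-1/2}$. Define

$$M=\bar LQ(\mathcal I,\mathcal J)\bar R,\qquad x^\top=Q(s,\mathcal J)\bar R,\qquad y=\bar LQ(\mathcal I,a).$$

Define $\widetilde M,\tilde x,\tilde y$ in the same way from $\widetilde Q$, so that $\widehat Q(s,a)=\tilde x^\top[\widetilde M]_d^\dagger\tilde y$. Then $\|x\|,\|y\|\le m$, and (15) gives

$$\|\tilde x-x\|\le\eta,\qquad\|\tilde y-y\|\le\eta,\qquad\|\widetilde M-M\|\le C\nu\sqrt K\le\eta/b.$$

Next, $M=(\bar LU_{\mathcal I})\Sigma(\bar RW_{\mathcal J})^\top$. By Lemma 2, $M$ has rank $d$ and

$$\sigma_d(M)\ge\frac{\sigma_d(Q)}{48\Lambda\sqrt{SA}}=\frac mb.$$

Since $\bar LU_{\mathcal I}$ and $\bar RW_{\mathcal J}$ have full column rank, there are vectors $u,w$ with $U_s=u^\top\bar LU_{\mathcal I}$ and $W_a=w^\top\bar RW_{\mathcal J}$. Thus $x=M^\top u$, $y=Mw$ and

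$$x^\top M^\dagger y=u^\top Mw=Q(s,a).$$

Lemma 3 now gives $|\widehat Q(s,a)-Q(s,a)|\le17b\eta\le\varepsilon$. ∎

### B.2 Proof of Lemma 3

Let $\widehat M=[\widetilde M]_d$. By Weyl's inequality, $\sigma_{d+1}(\widetilde M)\le\eta/b$ and $\sigma_d(\widetilde M)\ge m/(2b)$. Hence

$$\|\widehat M-M\|\le2\eta/b,\qquad\|\widehat M^\dagger\|\le2b/m.$$

Put $u=(M^\top)^\dagger x$ and $w=M^\dagger y$. These vectors have norm at most $b$, and satisfy $x=M^\top u$ and $y=Mw$. Write

$$\tilde x=\widehat M^\top u+f,\qquad\tilde y=\widehat Mw+g.$$

Then $\|f\|,\|g\|\le\eta+(2\eta/b)b=3\eta$. Expanding, and using $\widehat M\widehat M^\dagger\widehat M=\widehat M$,

$$\tilde x^\top\widehat M^\dagger\tilde y-x^\top M^\dagger y=u^\top(\widehat M-M)w+f^\top\widehat M^\dagger\widehat Mw+u^\top\widehat M\widehat M^\dagger g+f^\top\widehat M^\dagger g.$$

Both $\widehat M^\dagger\widehat M$ and $\widehat M\widehat M^\dagger$ are orthogonal projections. The right-hand side therefore has absolute value at most

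$$2b\eta+3b\eta+3b\eta+18b\eta^2/m\le17b\eta.\qquad∎$$

## Appendix C. Sample Complexity Analysis of LoRa-PI

We prove Theorem 2. If $\varepsilon\ge2\|r\|_\infty/(1-\gamma)$, every policy is $\varepsilon$-optimal. Assume otherwise, and put $\varepsilon'=(1-\gamma)^2\varepsilon/4$.

*Every evaluation is accurate.* Bellman's equation gives $\|r\|_\infty\le2\|Q^\pi\|_\infty$ for every $\pi$. Therefore

$$\|Q^\pi\|_\infty\ge(1-\gamma)\varepsilon/4\ge\varepsilon'.$$

Let $z=4V_{\max}/\varepsilon>2$. Condition (14) implies $T\ge z^2\ge z$, and so $1\le H\le2\Lambda/(1-\gamma)$. It follows that

$$\left\lfloor\frac TH\right\rfloor\ge\frac T{2H}\ge C_0\Lambda^7\,\frac{r_{\max}^2\,dB^2(n+B^2)}{(1-\gamma)^3\varepsilon'^2}.$$

The logarithmic factor (3) for budget $\lfloor T/H\rfloor$ and confidence level $\delta/H$ is at most $\Lambda$. Thus (5) holds for every call to LME, with accuracy $\varepsilon'$. Apply Theorem 1 conditionally on the past, and take a union bound. With probability at least $1-\delta$, all $H$ evaluations have entry-wise error at most $\varepsilon'$.

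*Accurate evaluations give a good policy.* This is the classical argument of [7]. Work on the above event, and write $\pi=\pi^{(t)}$, $\pi'=\pi^{(t+1)}$ and $D=\max_s(V^\pi(s)-V^{\pi'}(s))$. Bellman's equation and the greedy choice of $\pi'$ give, for every $s$,

$$V^{\pi'}(s)\ge Q^\pi(s,\pi'(s))-\gamma D\ge\max_aQ^\pi(s,a)-2\varepsilon'-\gamma D.\tag{16}$$

Since $\max_aQ^\pi(s,a)\ge V^\pi(s)$, this implies $D\le2\varepsilon'/(1-\gamma)$. We also have $\max_aQ^\pi(s,a)\ge V^\star(s)-\gamma\|V^\star-V^\pi\|_\infty$. Substituting both bounds in (16),

$$\|V^\star-V^{\pi'}\|_\infty\le\gamma\|V^\star-V^\pi\|_\infty+\frac{2\varepsilon'}{1-\gamma}.$$

Iterating, and using $\gamma^H\le1/z$, we conclude that

$$\|V^\star-V^{\hat\pi}\|_\infty\le2V_{\max}\gamma^H+\frac{2\varepsilon'}{(1-\gamma)^2}\le\varepsilon.$$

The last assertion of the theorem follows from (1). ∎

## Appendix D. Miscellaneous Results

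### D.1 Proof of Lemma 1

Let $X_i=(pq/N)G_ie_{s_i}e_{a_i}^\top$. Since $|G_i|\le V_{\max}$, we have $\|X_i\|\le c:=pqV_{\max}/N$. Under either sampling scheme, the expected number of rollouts starting in a given row is $N/p$, and in a given column it is $N/q$. Hence

$$\sum_i\mathbb EX_iX_i^\top\preceq\frac{pq^2V_{\max}^2}NI,\qquad\sum_i\mathbb EX_i^\top X_i\preceq\frac{p^2qV_{\max}^2}NI.$$

Apply (2) with $v=pq(p+q)V_{\max}^2/N$ and $t=\Lambda$. The failure probability is at most $ne^{-\Lambda}\le\delta/T$. The assumption $N\ge\min(p,q)\Lambda$ gives $c\Lambda\le\sqrt{v\Lambda}$. So the empirical block is within $(\sqrt2+\frac43)\sqrt{v\Lambda}$ of its mean.

Truncating a rollout changes its mean by at most $\gamma^\tau V_{\max}\le r_{\max}/T$. The bias of the block therefore has norm at most $\sqrt{pq}\,r_{\max}/T\le\sqrt{v\Lambda}$, where we used $N\le T$. The two errors add up to at most $4\sqrt{v\Lambda}$. ∎

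### D.2 Why the pseudo-inverse is truncated

This subsection justifies the convention in (12). It is not used in the proofs above.

**Proposition 2.** *Remove the truncation from (12), and take $\gamma=1/2$ and $\varepsilon=\delta=1/4$. There are MDPs with $S=A\to\infty$, $d=\kappa=1$, $\alpha\le2$ and $r_{\max}=3$ on which, with budget $\lceil S^{3/2}\rceil$, each of LME and LoRa-PI misses accuracy $\varepsilon$ with probability at least $1/2-o(1)$.*

*Proof.* Let every transition lead to state $1$. Let the reward of action $a$ be uniform on $[\mu_a-1,\mu_a+1]$, where $\mu_1=2$ and $\mu_a=1$ otherwise. Then $Q^\pi(s,a)=\mu_a+\mu_{\pi(1)}$, which has the stated parameters. Playing an action other than $1$ loses at least $1$.

Consider a call to LME with a fixed confidence level and a budget of order $S^{3/2}$. The last call in LoRa-PI is of this kind. It suffices to show that, with probability at least $1/2-o(1)$, we have $\widehat Q(s,a)>\widehat Q(s,1)$ for some $s$ and some $a\ne1$.

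By Proposition 1, $\hat d=1$ with probability $1-o(1)$. Condition on such an outcome and on the anchors. Then $K\ge2$ is constant, $N_1=S^{3/2+o(1)}$ and $N_2=S^{1/2+o(1)}$. Fix $s\notin\mathcal I$ and $a\notin\mathcal J\cup\{1\}$. Centered returns have a common bounded continuous law, whose variance tends to $4/9$. By the Berry–Esseen theorem, the projection of the noise in $\widetilde Q(s,\mathcal J)$ or $\widetilde Q(\mathcal I,a)$ on a unit vector, multiplied by $\sqrt{N_2}$, tends in law to $\mathcal N(0,4/9)$. The convergence is uniform over unit vectors.

Write $F=\widetilde Q(\mathcal I,\mathcal J)=\mathbf 1x^\top+E$, where $x^\top=\mathbb E\widetilde Q(s,\mathcal J)$ and $\|E\|=O_{\mathbb P}(N_1^{-1/2})$. Almost surely $F$ is invertible, so the weights cancel in the untruncated formula. Weyl's inequality gives $\|F^{-1}\|\ge1/\|E\|$.

Set $y=\widetilde Q(\mathcal I,1)$ if $1\notin\mathcal J$, and $y=0$ otherwise. Let $h=F^{-1}(\widetilde Q(\mathcal I,a)-y)$. The vector $\widetilde Q(\mathcal I,a)$ is independent of $(F,y)$. Projecting on a top right singular vector of $F^{-1}$, the normal approximation gives

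$$1/\|h\|=O_{\mathbb P}\big(\sqrt{N_2/N_1}\big).$$

Moreover, $\mathbf 1x^\top h=\widetilde Q(\mathcal I,a)-y-Eh$, and all empirical entries are bounded. Consequently,

$$\widehat Q(s,a)-\widehat Q(s,1)=\big(\widetilde Q(s,\mathcal J)-x^\top\big)h+O(1+\|E\|\|h\|).$$

Multiply by $\sqrt{N_2}/\|h\|$. The remainder becomes $O_{\mathbb P}\big(N_2/\sqrt{N_1}+\sqrt{N_2/N_1}\big)$, which tends to zero. The first term tends in law to $\mathcal N(0,4/9)$, because $\widetilde Q(s,\mathcal J)$ is independent of $h$. The difference is therefore positive with probability tending to $1/2$. ∎
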